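# INFEASIBLE QUERIES AND THE STRICT 1 − 1/e RATIO UNDER MATROID CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does the small margin by which greedy beats $1-1/e$ survive a matroid constraint? Under a cardinality budget, this margin lets a noisy algorithm return a set of value $(1-1/e)\,\mathrm{OPT}-\varepsilon$ at a cost nearly linear in the number $n$ of items, however large OPT is. We show that for matroids the answer depends on whether infeasible sets may be evaluated. If they may, a polynomial-time algorithm attains ratio $1-1/e+\Omega(k^{-4})$ on every matroid of rank $k$, with high probability, using $\widetilde O(nk^{10})$ exact queries. Unit Gaussian noise adds $\widetilde O(nk^2/\varepsilon^2)$ observations for additive error $\varepsilon$, uniformly over the scale of the objective. If only independent sets may be evaluated, attaining $1-1/e$ with probability one half requires $\Omega(\min\{n^2/k^4,e^{\Omega(k)}\})$ queries, even without noise and for a partition matroid. At rank of order $\log n$, the strict ratio therefore costs $\widetilde O(n)$ unrestricted queries and $\widetilde\Theta(n^2)$ feasible queries. Every smaller constant ratio costs $\widetilde O(n)$ in both models.

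## 1 INTRODUCTION

Let $f$ be a normalized monotone submodular function on $[n]$, let $O$ be its largest value on a feasible set, and put $\rho=1-e^{-1}$. We seek a feasible set $C$ with

$$\mathbb P\{f(C)\ge\rho O-\varepsilon\}\ge1-\delta. \tag{1}$$

For a cardinality budget $k$, Anonymous (2026) obtains (1) from $\widetilde O(nk^2/\varepsilon^2)$ noisy marginal gains, with no bound on $O$. Such uniformity requires the coefficient to be at least $\rho$, since any fixed loss eventually exceeds $\varepsilon$. Their proof pays for sampling errors out of the first greedy gain and the surplus $1-(1-1/k)^k-\rho=\Theta(1/k)$. Their algorithm evaluates only feasible sets.

We ask whether a comparable surplus exists under a matroid constraint. Nearly linear algorithms attain $\rho-\zeta$ for each fixed $\zeta>0$ (Terao, 2026). Filmus & Ward (2014) remove the loss by trying every item as a member of the optimum, which makes their cost quadratic in $n$. One might expect a better analysis to make this enumeration unnecessary. We show that its cost is unavoidable for algorithms that evaluate only independent sets, and avoidable otherwise.

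**A polynomial surplus from dependent sets.** With unrestricted queries, we obtain ratio $\rho+\Omega(k^{-4})$ at a cost nearly linear in $n$. Overlap between interchangeable items produces a gain in rounding. Marginals at a random set of $4k$ such items supply an additional linear bound on the optimum. This bound forces overlap, slack in the usual greedy inequality, or a direction of improvement (Section 4).

**A quadratic barrier for feasible queries.** With feasible queries, the surplus available at subquadratic cost is at most $k^3/k!$. Once $k$ exceeds a constant multiple of $\log n$, even $\rho-5^{-k}$ needs $\Omega(n^2/k^4)$ queries. In our instances, an optimal item differs from its decoys only at rare contexts or in the presence of another optimal item. The main difficulty is to hide the rare contexts from adaptive search (Section 5).

Table 1: Randomized guarantees with exact queries. The last row is a lower bound.

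| Result | Constraint | Queried sets | Ratio | Queries |
|---|---|---|---|---|
| Anonymous (2026) | cardinality | feasible | $\rho$ | $O(n\log(k/\delta))$ |
| Terao (2026) | matroid | arbitrary | $\rho-\zeta$ | $n\,\mathrm{poly}(1/\zeta,\log n)$ |
| Filmus & Ward (2014) | matroid | feasible | $\rho-\zeta$ | $\widetilde O(nk^4/\zeta^3)$ |
| Filmus & Ward (2014) | matroid | feasible | $\rho$ | $\widetilde O(n^2k^7)$ |
| **Theorem 1** | matroid | arbitrary | $\rho+10^{-5}k^{-4}$ | $\widetilde O(nk^{10})$ |
| **Theorem 2** | partition matroid | feasible | $\rho-5^{-k}$ | $\Omega(\min\{n^2/k^4,e^{ck}\})$ |

## 2 MODEL AND QUERY-COMPLEXITY RESULTS

Let $\mathcal F_n$ be the monotone submodular functions on $[n]$ with $f(\varnothing)=0$. The constraint is a loopless matroid $\mathcal M$ of rank $k\ge1$. It is given by an independence oracle, whose calls count as computation. Write $\Delta_S\in\mathbb R^n$ for the vector with entries $\Delta_S(i)=f(S\cup\{i\})-f(S)$. It vanishes on $S$.

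An *observation* at $(S,i)$ returns $\Delta_S(i)$ plus fresh $N(0,1)$ noise. It is *feasible* if $S\cup\{i\}$ is independent. An *exact query* returns $f(S)$, and is feasible if $S$ is independent. An algorithm is $(\varepsilon,\delta)$-correct if its output is independent and satisfies (1) for every $f\in\mathcal F_n$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$, and $\widetilde O$ hides logarithms in $n,1/\varepsilon,1/\delta$.

**Theorem 1 (Unrestricted queries).** *For every $\mathcal M$ and $f\in\mathcal F_n$, Algorithm 1 runs in polynomial time and returns a base $C$ with*

$$\mathbb P\{f(C)\ge(\rho+10^{-5}k^{-4})O-\varepsilon\}\ge1-\delta.$$

*It uses $\widetilde O(nk^2/\varepsilon^2+nk^{10})$ observations. With exact queries, the guarantee holds with $\varepsilon=0$ at cost $\widetilde O(nk^{10})$.*

**Theorem 2 (Feasible queries).** *There are constants $c,k_0>0$ such that the following holds for $k\ge k_0$ and $n\ge4k^2$. Let $\mathcal M$ be the partition matroid with $k$ nearly equal parts of capacity one. Suppose an algorithm makes $T$ feasible exact queries and, for every $f\in\mathcal F_n$, returns an independent set of value at least $\rho'O$ with probability at least $1/2$.*

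1. *If $\rho'\ge\rho-5^{-k}$, then $\sup_f\mathbb E_fT\ge c\min\{n^2/k^4,e^{ck}\}$.*
2. *If $\rho'\ge\rho+k^3/k!$, then $\sup_f\mathbb E_fT\ge cn^2/k^4$.*

*The first bound also applies to every $(\varepsilon,\delta)$-correct algorithm that makes $T$ feasible observations. Computation is unrestricted.*

The $\widetilde O(n^2k^7)$ algorithm of Filmus & Ward (2014) attains $\rho$ and evaluates only subsets of independent sets. Combining it with the two theorems gives a separation.

**Corollary 3.** *Let $k=\lceil(2/c)\log n\rceil$. In the worst case over matroids of rank $k$, attaining $\rho$ with probability $1/2$ takes $\widetilde O(n)$ unrestricted exact queries and $\widetilde\Theta(n^2)$ feasible exact queries.*

The noise term in Theorem 1 is necessary. Uniform matroids with $k\le n/8$ require $nk^2/(128\varepsilon^2)$ expected observations when $\delta\le0.05$ (Anonymous, 2026, Theorem 2). In that range, Theorem 1 is optimal up to logarithms whenever $\varepsilon\le k^{-4}$.

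## 3 A SINGLETON SCAN FOLLOWED BY LINEAR UPDATES

Let $P$ be the base polytope and put $a=\max_if(\{i\})\le O$. Set

$$\xi=\frac\varepsilon5,\qquad \theta=\frac1{8k},\qquad M=4k,\qquad \lambda=\frac{\theta^2}{12},\qquad \gamma=\frac{\lambda}{32k^2}=\frac1{24576\,k^4}.$$

An initial scan of cost $\widetilde O(nk^2/\varepsilon^2)$ gives a vector $\widehat\Delta\ge0$ with $\|\widehat\Delta-\Delta_\varnothing\|_\infty\le\xi/k$, except with probability $\delta/4$. We fix an accurate scan for the analysis. The next lemma finds groups of interchangeable items at any point of $P$.

**Lemma 4 (Interchangeable groups).** *From $x\in P$ and $\widehat\Delta$, one can compute in polynomial time a point $y\in P$ and a partition $\mathcal A$ of its support with the following properties. Let $\mu_A$ be the probability vector proportional to $y$ on $A$.*

1. *$y\le2x$, and $y(A)\ge1$ for all $A\in\mathcal A$.*
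2. *$x+\theta(e_b-\mu_A)\in P$ whenever $b\in A\in\mathcal A$.*
3. *$\langle\Delta_\varnothing,y\rangle\ge\frac34\langle\Delta_\varnothing,x\rangle-\frac14a-\xi$.*

Given $x$, draw $A\in\mathcal A$ with probability $y(A)/k$ and write $\mu=\mu_A$. Then $\mu\le2x$. Draw $b=b_1,b_2,\ldots,b_M$ independently from $\mu$, and put $B=\{b_1,\ldots,b_M\}$. Conditionally on these draws, define a random set $R_t$ as follows.

- For $0\le t<1/k$, include each $i$ independently with probability $1-e^{-tx_i}$.
- For $1/k\le t\le1$, include each $i$ independently with probability $1-e^{-(tx_i-\theta\mu_i)}$. Then add $b$ with probability $\theta$.

With an independent $t$ uniform on $[0,1]$, the *update vector* at $x$ is

$$g=e^{t-1}\Delta_{R_t}+\lambda w+3\gamma\Delta_\varnothing,\qquad 
w_i=\frac{\mu_i}{2x_i}\left[\frac{M-1}M\Delta_\varnothing(i)+\frac1M\Delta_B(i)-\Delta_{\{b\}}(i)\right], \tag{2}$$

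where $w_i=0$ if $x_i=0$. One observation of each marginal in (2) gives an unbiased estimate $\widehat g$ at cost at most $4n$.

The *rounded set* $C_x$ is obtained by applying swap rounding to $x+\theta(e_b-\mu)$. Given $z\in P$, swap rounding returns a base in polynomial time without evaluating $f$. Its expected value is at least that of a set containing each $i$ independently with probability $z_i$ (Chekuri et al., 2010).

**Algorithm 1.** The number of rounds $N$ and the selection rule are specified in Section 4.4.

1. Run the singleton scan. Put $V=\max_i\widehat\Delta(i)+2$.
2. For $s=1,\ldots,N$, let $x_s$ maximize
$$\frac1{V\sqrt N}\sum_{j<s}\langle\widehat g_j,x\rangle-\sum_ix_i\log x_i$$
over $P$, and obtain a fresh estimate $\widehat g_s$ at $x_s$.
3. Generate independent candidates $C_{x_s}$, each with $s$ uniform in $[N]$. Select one using fresh value estimates.

## 4 RECOVERING A SURPLUS ON EVERY MATROID

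Fix an optimal base $S^*$ with indicator $x^*$. Submodularity and monotonicity make the *slack*

$$\sigma(S)=f(S)+\langle\Delta_S,x^*\rangle-O$$

nonnegative. Given $A$, let $\varphi(j)$ be the expected value of the set of $j$ independent draws from $\mu$. This sequence is concave and $\varphi(0)=0$. Define the *overlap* $\omega=2\varphi(1)-\varphi(2)\ge0$.

**Proof mechanism.** Rounding gains $\lambda\,\mathbb E[\sigma(\{b\})+\omega/2]$ over $\rho O$, up to a term linear in $x^*-x$. The context $B$ shows that this gain is at least $\gamma O-\xi$, up to another linear term. Together they give, for every $x\in P$,

$$\mathbb Ef(C_x)-\rho O\ \ge\ \underbrace{\gamma O}_{\text{surplus}}-\underbrace{\langle\mathbb Eg,x^*-x\rangle}_{\text{linear regret}}-\underbrace{\xi}_{\text{scan error}}. \tag{3}$$

The updates make the average regret small.

### 4.1 FINDING ROOM TO MOVE IN THE BASE POLYTOPE

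*Proof of Lemma 4.* Write $x$ as a convex combination of vertices of $P\cap\{z:\langle\widehat\Delta,z\rangle=\langle\widehat\Delta,x\rangle\}$. Each such vertex is a vertex of $P$ or lies on an edge of $P$. The endpoints of an edge differ by one exchange, so their $\widehat\Delta$-weights differ by at most $a+\xi$. Thus $x$ is the mean of a random base $I$, supported on $O(n)$ bases, that always satisfies

$$\langle\Delta_\varnothing,\mathbf 1_I\rangle\le\langle\Delta_\varnothing,x\rangle+a+3\xi. \tag{4}$$

We repeatedly condition this distribution. Let $y$ be its current mean. Maintain a partition $\mathcal A$ of the support of $y$ and matroids $\mathcal M_A$ on its parts, with two invariants: $I$ is a base of $\bigoplus_A\mathcal M_A$, and every base of this sum is a base of $\mathcal M$. Start with a single part and the restriction of $\mathcal M$. If $r_A$ is the rank function of $\mathcal M_A$, then $y(A)=r_A(A)\ge1$.

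Suppose $z=y|_A+2\theta(e_b-\mu_A)$ lies outside the base polytope of $\mathcal M_A$ for some $b\in A$. Since $z\ge0$ and $z(A)=r_A(A)$, some nonempty $F\subseteq A$ satisfies

$$r_A(F)<z(F)\le\min\{r_A(A),\,y(F)+2\theta\}.$$

Also $r_A(F)\ge y(F)>0$. The nonnegative integer $r_A(F)-|I\cap F|$ has mean below $2\theta$. Condition on its being zero, an event of probability at least $1-2\theta$. Replace $\mathcal M_A$ by its restriction to $F$ and its contraction by $F$, and delete items whose mean is now zero. Both invariants persist, and both new parts have positive rank.

There are fewer than $k$ such steps. At termination, $x=(1-p)y+py'$ with $p\le2k\theta=1/4$, where $y'$ is a mean of bases satisfying (4). This proves item 1. Moreover, $y+2\theta(e_b-\mu_A)\in P$ for all $b\in A$, so convexity and $\theta/(1-p)\le2\theta$ prove item 2. Item 3 follows from $y\ge x-y'/4$ and (4). The decompositions and the violated rank constraints can be computed in polynomial time (Grötschel et al., 1988). □

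### 4.2 SLACK AND OVERLAP INCREASE THE ROUNDED VALUE

**Lemma 5.** *For every $x\in P$,*

$$\mathbb Ef(C_x)\ge\rho O+\lambda\,\mathbb E[\sigma(\{b\})+\omega/2]-\int_0^1e^{t-1}\langle\mathbb E\Delta_{R_t},x^*-x\rangle\,dt.$$

*Proof.* Given $A$ and $b$, the set $R_1$ has independent coordinates with means at most $x+\theta(e_b-\mu)$. Hence $\mathbb Ef(C_x)\ge\mathbb Ef(R_1)$.

Away from $t=1/k$, item $i$ arrives in $R_t$ at Poisson rate $x_i$. Therefore $\frac d{dt}\mathbb Ef(R_t)=\mathbb E\langle\Delta_{R_t},x\rangle$, or equivalently

$$\frac d{dt}\big[e^{t-1}\mathbb Ef(R_t)\big]=e^{t-1}\,\mathbb E\big[O+\sigma(R_t)-\langle\Delta_{R_t},x^*-x\rangle\big]. \tag{5}$$

Consider the jump at $t=1/k$, given $A$. On either side, the set is the union of a Poisson set $R'$ with intensities $x/k-\theta\mu$ and $Y$ independent draws from $\mu$. Before the jump, $Y$ is Poisson with mean $\theta$. After it, $Y$ is Bernoulli with mean $\theta$.

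Given $R'$, the expected value $\phi(j)$ after $j$ draws is concave. Thus

$$\phi(j)\le\phi(0)+j[\phi(1)-\phi(0)]-(j-1)_+[2\phi(1)-\phi(0)-\phi(2)],$$

with equality for $j\le1$. For Poisson $Y$, we have $\mathbb E(Y-1)_+=\theta-1+e^{-\theta}\ge\theta^2/3$. The conditional jump is therefore nonnegative, and is at least $\theta^2\omega/3$ when $R'=\varnothing$. That event has probability at least $1/e$. Consequently $e^{t-1}\mathbb Ef(R_t)$ jumps by at least $\theta^2\mathbb E\omega/(3e^2)\ge\lambda\,\mathbb E\omega/2$.

Finally, $\mathbb P\{R_t=\{i\}\}\ge tx_i/e$ for $t<1/k$, while $\mathbb P\{b=i\}=y_i/k\le2x_i/k$. Since $\sigma\ge0$,

$$\int_0^1e^{t-1}\mathbb E\sigma(R_t)\,dt\ge\sum_i\frac{x_i\,\sigma(\{i\})}{2e^2k^2}\ge\lambda\,\mathbb E\sigma(\{b\}).$$

Integrating (5) and adding the jump proves the lemma. □

### 4.3 A LARGE CONTEXT FORCES SLACK OR OVERLAP

**Lemma 6.** *For every $x\in P$,*

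$$\lambda\,\mathbb E[\sigma(\{b\})+\omega/2]\ge\gamma(O-4\xi)-\langle\lambda\mathbb Ew+3\gamma\Delta_\varnothing,\,x^*-x\rangle.$$

*Proof.* Condition on $A$. For $Z\subseteq S^*$ and $S'=S^*\setminus Z$, submodularity gives

$$\begin{aligned}
f(S^*\cup B)&\le\sum_{j=1}^Mf(S'\cup\{b_j\})-(M-1)f(S')+\sum_{i\in Z}\Delta_B(i),\\
f(S'\cup\{b_j\})&\le f(\{b_j\})+\sum_{i\in S'}\Delta_{\{b_j\}}(i),\\
f(S')&\ge O-\sum_{i\in Z}\Delta_\varnothing(i).
\end{aligned}$$

Let $Z$ contain each $i\in S^*$ with probability $\mu_i/(2x_i)\le1$, independently of the draws $b_j$. Substitute the last two inequalities into the first, take expectations, and divide by $M$. This gives

$$\mathbb E\sigma(\{b\})+\langle\mathbb Ew,x^*\rangle\ge\frac{\mathbb Ef(S^*\cup B)-O}{M}\ge\frac{\varphi(M)-O}{2M^2}. \tag{6}$$

The last step holds because $\mathbb Ef(S^*\cup B)-O$ is nonnegative and is at least $\varphi(M)-O$.

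At $x$, the weights in (2) turn the inner product into an average over a fresh draw from $\mu$:

$$\langle\mathbb Ew,x\rangle=\frac\omega2-\frac{\varphi(1)}{2M}+\frac{\varphi(M+1)-\varphi(M)}{2M}\le\frac\omega2-\frac{\varphi(1)}{2M}+\frac{\varphi(M)}{2M^2}.$$

Here we used concavity of $\varphi$. Subtracting from (6) cancels $\varphi(M)$ and leaves

$$\mathbb E\sigma(\{b\})+\frac\omega2+\langle\mathbb Ew,x^*-x\rangle\ge\frac{\varphi(1)}{8k}-\frac O{32k^2}. \tag{7}$$

Now average over $A$. By Lemma 4 and the bounds $a\le O\le\langle\Delta_\varnothing,x^*\rangle$,

$$k\,\mathbb E\varphi(1)=\langle\Delta_\varnothing,y\rangle\ge\frac O2-\frac34\langle\Delta_\varnothing,x^*-x\rangle-\xi.$$

Substitute this into (7) and multiply by $\lambda=32k^2\gamma$. □

Lemmas 5 and 6 prove (3).

### 4.4 FROM AVERAGE REGRET TO THE RETURNED SET

*Proof of Theorem 1.* The function $\sum_ix_i\log x_i$ has range at most $k\log n$ on $P$ and is $1/k$-strongly convex in $\ell_1$. The regret bound for following the regularized leader (Shalev-Shwartz, 2012, Theorem 2.11) gives, on every path,

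$$\sum_{s=1}^N\langle\widehat g_s,x^*-x_s\rangle\le kV\sqrt N\log n+\frac k{V\sqrt N}\sum_{s=1}^N\|\widehat g_s\|_\infty^2.$$

We have $a+1\le V\le O+3$. Each coordinate of $\widehat g_s$ is a term of magnitude at most $2a$ plus conditionally Gaussian noise of variance at most two. Hence $\|\widehat g_s\|_\infty$ is conditionally sub-Gaussian at scale $O(V\sqrt{\log 2n})$.

Let $\bar g_s$ be the mean of $\widehat g_s$ given the past, and put $H=\log(16nN/\delta)$. Apply a union bound to the norms. Apply the sub-Gaussian martingale inequality to $\sum_s\langle\bar g_s-\widehat g_s,x^*-x_s\rangle$, using $\|x^*-x_s\|_1\le2k$. Except with probability $\delta/4$,

$$\frac1N\sum_s\langle\bar g_s,x^*-x_s\rangle\le\frac{c_1kVH}{\sqrt N}$$

for an absolute constant $c_1$. Choose $N=\widetilde O(k^{10}+k^2/\varepsilon^2)$ so that $c_1kH/\sqrt N\le\min\{\gamma/2,\xi/3\}$. Condition on this regret bound. By (3), the value $Y$ of a candidate then satisfies

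$$\mathbb EY\ge(\rho+\gamma/2)O-2\xi.$$

It remains to select a candidate. Put

$$\vartheta=(\rho+\gamma/4)O-4\xi,\qquad h=\gamma O/8+\xi,\qquad L=\lceil\log_2(8/\gamma)\rceil.$$

Then $\mathbb E(Y-\vartheta)\ge2h$ and $Y-\vartheta\le2^Lh$. Integrating the tail gives

$$2h\le h+\sum_{j=0}^{L-1}2^jh\,\mathbb P\{Y\ge\vartheta+2^jh\}.$$

So some level $j<L$ has $\mathbb P\{Y\ge\vartheta+2^jh\}\ge2^{-j}/L$.

For each $0\le j<L$, draw $\lceil2^jL\log(4/\delta)\rceil$ candidates, estimate their values within $2^{j-1}\xi$, and keep the empirical best. Then estimate the $L$ winners within $\xi/2$ and return the best. This rule does not use $O$. Allow the estimates a total failure probability of $\delta/4$.

At the good level, a candidate of value at least $\vartheta+2^jh$ is drawn except with probability $\delta/4$. Since $h\ge\xi$, that level's winner has value at least $\vartheta$. The output has value at least $\vartheta-\xi=(\rho+\gamma/4)O-\varepsilon$, and $\gamma/4\ge10^{-5}k^{-4}$. The four failure probabilities sum to $\delta$.

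Estimating a base within $\tau$ costs $\widetilde O(k+k^2/\tau^2)$ observations, by summing its $k$ successive marginals. Selection thus costs $\widetilde O(k/\gamma+k^2/\varepsilon^2)$, and the updates cost at most $4nN$. Each $x_s$ solves a convex program over $P$. An inverse-polynomial error in that solution is absorbed by increasing $c_1$.

With exact queries, take $\xi=0$ and $V=a$, and require only $c_1kH/\sqrt N\le\gamma/2$. If $a=0$, return any base. □

## 5 A LOWER BOUND FOR FEASIBLE QUERIES

Notation introduced in this section is local to it. We take $k$ sufficiently large, and $o(1)$ refers to $k\to\infty$.

Identify a function $u$ on $\{0,1\}^k$ with its multilinear polynomial. Norms are taken over the $2^k$ vertices. Put $D=\sum_j\partial_j$ and $\mathcal Lu=u+Du$. Differentiating $e^{t-1}u(t\mathbf 1)$ gives

$$u(\mathbf 1)-e^{-1}u(\mathbf 0)=\int_0^1e^{t-1}(\mathcal Lu)(t\mathbf 1)\,dt. \tag{8}$$

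Each value $(\mathcal Lu)(t\mathbf 1)$ is an average of vertex values.

Think of $u(x)$ as the gap to the optimum after choosing one decoy from each part in $x$. If optimal items and decoys have the same marginals, the greedy inequality says $\mathcal Lu\le0$. Then (8) shows that the decoys attain $\rho$. A hard instance must therefore have contexts with $\mathcal Lu>0$, at which optimal items stand out. The next lemma hides these contexts.

**Lemma 7 (Hidden excess).** *There are $c_0>0$ and random functions $v,\beta_1,\ldots,\beta_k$ on $\{0,1\}^k$, where $\beta_j$ does not depend on $x_j$, with two properties.*

1. *With probability $1-o(1)$, all these functions are bounded in magnitude by $3^k$, and*
$$\Big\|\mathcal Lv-\sum_j\beta_j\Big\|_\infty\le2k^{-3},\qquad v(\mathbf 1)-e^{-1}v(\mathbf 0)\ge\frac14.$$
2. *Any algorithm making at most $e^{c_0k}$ adaptive queries to $v$ has probability $o(1)$ of querying a point where some $\beta_j$ is nonzero.*

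### 5.1 A MULTILINEAR EXPONENTIAL

Let $\mathsf e_j$ be the elementary symmetric polynomial and $(m)_j$ the falling factorial. For $0\le\alpha\le1$ and $x\in\{0,1\}^m$, define

$$\eta_{m,\alpha}(x)=\sum_{j=0}^m(-\alpha)^j\,\frac{\mathsf e_j(x)}{(m)_j}.$$

For $m\ge2$,

$$\|(\alpha+D)\eta_{m,\alpha}\|_\infty\le\frac1{m!},\qquad \partial_i\eta_{m,\alpha}(x)=-\frac\alpha m\,\eta_{m-1,\alpha}(x_{-i}),\qquad \frac16\le\eta_{m,\alpha}\le1. \tag{9}$$

The first claim follows from $D\mathsf e_j=(m-j+1)\mathsf e_{j-1}$, which leaves only the term of degree $m$. The second follows by differentiation.

For the third, let $W$ count the initial ones in a random ordering of the entries of $x$. Then $\eta_{m,\alpha}(x)=\mathbb E\sum_{j\le W}(-\alpha)^j/j!$. These partial sums lie in $[0,1]$ and are at least $1/3$ unless $W=1$. Finally, $\mathbb P\{W=1\}=|x|(m-|x|)/(m(m-1))\le1/2$.

### 5.2 PLANTING THE OPTIMAL BASE

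*Proof of Theorem 2, given Lemma 7.* Put $\zeta=4^{-k}$, $\kappa=\zeta/10$ and $\eta=\eta_{k,1-\kappa}$. Define

$$u=\eta+\zeta v,\qquad a_j=-\partial_ju+\zeta\beta_j,\qquad s=\sum_ja_j-u.$$

Independently choose a uniform item $o_j$ in each part, and let $G=\{o_1,\ldots,o_k\}$. For any set $S$, let $z_j$ indicate that $o_j\in S$. Let $x_j$ indicate that $S$ contains an item of part $j$ other than $o_j$. Set

$$f(S)=u(\mathbf 0)-u(x)+\sum_jz_ja_j(x)=u(\mathbf 0)+s(x)-\sum_j(1-z_j)a_j(x). \tag{10}$$

**Submodularity.** On the event in Lemma 7(1), equation (9) gives, uniformly on the cube,

$$a_j=-\partial_j\eta+O((3/4)^k),\qquad s=-\kappa\eta+O(\zeta k^{-3}).$$

By (9), a derivative of $\eta$ in $d\le3$ distinct variables has sign $(-1)^d$ and magnitude $\Omega(k^{-d})$. These margins dominate the errors. Also $\partial_ja_j=0$ exactly. Hence, for all $i\ne i'$ and all $j$,

$$a_j\ge0,\quad\partial_ia_j\le0,\quad\partial_i\partial_{i'}a_j\ge0,\qquad\partial_is\ge0,\quad\partial_i\partial_{i'}s\le0.$$

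The last expression in (10) therefore has nonnegative first derivatives and nonpositive mixed second derivatives in $(x,z)$. It is a monotone submodular function of $2k$ items. Replacing an item by several equivalent copies preserves both properties, so $f\in\mathcal F_n$.

**The gap.** We have $f(G)=u(\mathbf 0)+s(\mathbf 0)\le2$. Since $\mathcal L\eta\ge-1/k!$, equation (8) gives $\eta(\mathbf 1)-e^{-1}\eta(\mathbf 0)\ge-1/k!$. Thus

$$\begin{aligned}
\rho f(G)-[u(\mathbf 0)-u(\mathbf 1)]&=\rho s(\mathbf 0)+u(\mathbf 1)-e^{-1}u(\mathbf 0)\\
&\ge\zeta\Big(\frac14-\frac\rho{10}-o(1)\Big)\ge\frac\zeta6.
\end{aligned} \tag{11}$$

In particular, $u(\mathbf 0)-u(\mathbf 1)\le(\rho-\zeta/12)O<(\rho-5^{-k})O$.

**Indistinguishability.** For independent $S$, the vector $y(S)=x+z$ records which parts $S$ meets. It does not depend on $G$. If $|S\cap G|\le1$ and every $\beta_j(y(S))$ is zero, then (10) becomes

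$$f(S)=u(\mathbf 0)-u(y(S)). \tag{12}$$

Suppose $\mathbb E_fT\le\bar T$ for all $f$. Stop the algorithm if it attempts more than $8\bar T$ queries. It still succeeds with probability at least $3/8$. Extend its output to a base and count that base as one more query.

Run this algorithm with the right side of (12) as its oracle. The run is independent of $G$ and uses at most $8\bar T+2$ values of $v$. Each part has at least $n/(2k)$ items, so a given query contains two items of $G$ with probability at most $2k^4/n^2$. If $8\bar T+2\le e^{c_0k}$, the run meets a nonzero $\beta_j$ with probability $o(1)$.

Outside these events, the run agrees with the true run and returns a base of value $u(\mathbf 0)-u(\mathbf 1)$. Including the failure probability of Lemma 7(1), we obtain

$$\frac38\le(8\bar T+1)\frac{2k^4}{n^2}+o(1).$$

Since $n\ge4k^2$, this proves part 1. For noisy observations, multiply $f$ by $6^k$. The shortfall in (11) then exceeds $1\ge\varepsilon$, and two feasible exact queries simulate a feasible observation.

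For part 2, take $v=\beta_j=0$ and $\kappa=100k^2/k!$. Now $\|s+\kappa\eta\|_\infty\le1/k!$, so (9) gives the same derivative signs. We have $f(G)=1-\kappa$ and $u(\mathbf 0)-u(\mathbf 1)\le\rho+1/k!$. Their ratio is below $\rho+k^3/k!$. The same simulation applies, with no restriction on $\bar T$. □

### 5.3 CONCENTRATING THE EXCESS ON A RANDOM CODE

We now prove Lemma 7. Put

$$r=\lfloor k/10^6\rfloor,\qquad\ell=500r,\qquad K=\lceil e^{r/10}\rceil,$$

so that $2r+3\ell\le0.002k$. For a list $p$ of disjoint ordered pairs of coordinates, let

$$\Lambda_p(x)=\prod_{(i,j)\in p}(1+x_i-x_j).$$

This function is nonnegative on the cube and satisfies $D\Lambda_p=0$. Its average over the orientations of the pairs is one. It vanishes exactly when some pair reads $(0,1)$.

A *code* $\mathcal C$ consists of $K$ independent uniform lists of $r$ disjoint ordered pairs. Let $J=(q,d)$ be a uniform tuple of $3\ell$ distinct coordinates, arranged as $\ell$ ordered pairs $q$ and $\ell$ further coordinates $d$. Let $\pi$ be the probability that a uniform codeword avoids $J$. Then $\pi\ge0.998^{2r}\ge e^{-r/100}$. Define

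$$\psi_J(x)=\frac1{K\pi}\sum_{p\in\mathcal C}\mathbf 1\{p\cap J=\varnothing\}\Lambda_p(x).$$

This function uses only coordinates outside $J$, and it depends on $J$ only as a set. It satisfies $D\psi_J=0$ and $\mathbb E_J\psi_J(\mathbf 1)=1$. For any $\Theta(J)\ge0$,

$$\mathbb E_J[\psi_J(x)\Theta(J)]\le2^r\max_p\mathbb E_J[\Theta(J)\mid J\cap p=\varnothing]. \tag{13}$$

Let $m_q(x)$ indicate that more than half of the $2\ell$ coordinates in $q$ equal one. Write $\eta_d(x)=\eta_{\ell,1}(x_d)$, and set

$$g=\mathbb E_J[\psi_J\,m_q\,\eta_d],\qquad 
\beta_j=\mathbb E_J[\psi_J\,(\partial_jm_q)\,\eta_d]\cdot\mathbf 1\{k/3\le|x_{-j}|\le2k/3-1\}.$$

Only tuples with $j\in q$ contribute to $\beta_j$, so it does not depend on $x_j$. Both $g$ and $\beta_j$ take values in $[0,2^r]$. Also $g(\mathbf 0)=0$ and $g(\mathbf 1)=\eta_{\ell,1}(\mathbf 1)\ge1/3$.

If $|x|\le k/3+1$, the density of $x$ outside any codeword is at most $0.35$. If $|x|\ge2k/3-1$, it is at least $0.65$. Hoeffding's inequality for sampling without replacement gives, respectively,

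$$\mathbb E_J[m_q(x)\mid J\cap p=\varnothing]\le e^{-45r},\qquad \mathbb E_J[1-m_q(x)\mid J\cap p=\varnothing]\le e^{-45r}. \tag{14}$$

The three factors in $g$ use disjoint variables, so

$$\mathcal Lg=\sum_j\mathbb E_J[\psi_J(\partial_jm_q)\eta_d]+\mathbb E_J[\psi_Jm_q\,\mathcal L\eta_d].$$

Now $0\le\partial_jm_q(x)\le\min\{m_q(x^{j\to1}),\,1-m_q(x^{j\to0})\}$. Therefore (13) and (14) control the terms removed by the indicator in $\beta_j$. Together with (9), they give

$$\Big\|\mathcal Lg-\sum_j\beta_j\Big\|_\infty\le k2^re^{-45r}+2^r/\ell!\le k^{-3}. \tag{15}$$

Call $x$ *low*, *early*, *middle* or *late* according as $|x|/k$ lies in

$$[0,\tfrac1{100}),\qquad[\tfrac1{100},\tfrac13),\qquad[\tfrac13,\tfrac23],\qquad(\tfrac23,1].$$

A middle point is *exposed* by $\mathcal C$ if $\Lambda_p(x)\ne0$ for some $p\in\mathcal C$. A low point is exposed if $\mathbb E_J|\psi_J(x)-1|>e^{-r/50}$. No other point is exposed. Every $\beta_j$ vanishes at unexposed points.

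**Lemma 8.** *Each fixed point is exposed with probability at most $e^{-r/100}$.*

*Proof.* Reveal a codeword one pair at a time. For a middle point of density $t$, each pair reads $(0,1)$ with conditional probability at least $(t-0.002)(1-t-0.002)\ge1/5$. The exposure probability is at most $Ke^{-r/5}\le e^{-r/100}$.

For a low point, fix $J$. Orientation symmetry gives $\mathbb E_{\mathcal C}\psi_J(x)=1$. Given that the codeword avoids $J$, and given its earlier pairs, each factor has second moment $1+\mathbb P\{x_i\ne x_j\}\le1.03$. Hence

$$\operatorname{Var}_{\mathcal C}\psi_J(x)\le\frac{1.03^r}{K\pi}\le e^{-0.06r}.$$

Thus $\mathbb E_{\mathcal C}\mathbb E_J|\psi_J(x)-1|\le e^{-0.03r}$, and Markov's inequality finishes the proof. □

### 5.4 MASKING THE CODE FROM ADAPTIVE QUERIES

Values of $g$ at late points could reveal the code. We mask them with a large random function that $\mathcal L$ almost annihilates. Define a Euclidean norm by

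$$\|w\|_*^2=4^{-k}\|w\|_2^2+k^8\|\mathcal Lw\|_2^2.$$

Let $h$ be Gaussian with density proportional to $\exp(-\|h\|_*^2/2)$, independent of $\mathcal C$. Put $v=g+h$.

For every $x$, the variances of $h(x)$ and $\mathcal Lh(x)$ are at most $4^k$ and $k^{-8}$. A union bound at $k$ standard deviations gives $\|h\|_\infty\le k2^k$ and $\|\mathcal Lh\|_\infty\le k^{-3}$ with probability $1-o(1)$. On this event, (8) gives $|h(\mathbf 1)-e^{-1}h(\mathbf 0)|\le k^{-3}$. Together with (15), this proves Lemma 7(1).

The mask can absorb the difference between two codes on any small unexposed set. Use primes for functions built from a second code $\mathcal C'$.

**Lemma 9 (Interpolation).** *Let $X$ contain at most $e^{r/200}$ points, none exposed by $\mathcal C$ or $\mathcal C'$. There is a function $w$ that equals $g-g'$ on $X$ and has $\|w\|_*=o(1)$, uniformly in $X,\mathcal C,\mathcal C'$.*

*Proof.* Let $\chi(q)$ indicate that $\Lambda_q(y)=0$ for every early $y\in X$. Define

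$$w_0=\mathbb E_J[(\psi_J-\psi_J')\,\chi(q)\Lambda_q\,\eta_d].$$

Reorienting $q$ leaves $\psi_J,\psi'_J,\eta_d$ unchanged and averages $\Lambda_q$ to one. Since $D$ annihilates $\psi_J$, $\psi'_J$ and $\Lambda_q$, we get

$$|w_0|\le\mathbb E_J|\psi_J-\psi'_J|\le2^{r+1},\qquad|\mathcal Lw_0|\le2^{r+1}/\ell!. \tag{16}$$

We claim that $|w_0-(g-g')|\le4e^{-r/50}$ at every $x\in X$.

*Low points.* Both $|w_0|$ and $|g-g'|$ are at most $\mathbb E_J|\psi_J-\psi'_J|\le2e^{-r/50}$.

*Early points.* Here $\chi(q)\Lambda_q(x)=0$, so $w_0(x)=0$. By (13) and (14), $|g-g'|\le2^{r+1}e^{-45r}$.

*Middle points.* Every $\psi_J$ and $\psi'_J$ vanishes, so both functions are zero.

*Late points.* Fix an early $y\in X$. At least $k/3$ coordinates have $x_i=1$ and $y_i=0$. At least $k/100$ have $y_j=1$. Condition on $J$ avoiding a codeword $p$ and on the earlier pairs of $q$. The factor $1+x_i-x_j$ of the next pair has mean one and is at least $x_i$. Hence

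$$\begin{aligned}
\mathbb E\big[(1+x_i-x_j)\mathbf 1\{(y_i,y_j)\ne(0,1)\}\big]
&\le1-\mathbb P\{x_i=1,\ y_i=0,\ y_j=1\}\\
&\le1-(\tfrac13-0.002)(0.008)\le1-\tfrac1{500}.
\end{aligned}$$

Multiply over the $\ell=500r$ pairs and sum over $y$. This gives

$$\mathbb E_J[(1-\chi(q))\Lambda_q(x)\mid J\cap p=\varnothing]\le|X|e^{-r}.$$

By (13) and orientation averaging, $w_0$ is within $2^{r+1}|X|e^{-r}\le2e^{-0.3r}$ of $\mathbb E_J[(\psi_J-\psi'_J)\eta_d]$. By (14), $g-g'$ is within $2^{r+1}e^{-45r}$ of the same quantity. This proves the claim.

Let $w_1=(g-g'-w_0)\mathbf 1_X$ and $w=w_0+w_1$. Then $\|w_1\|_2\le4e^{-r/50}\sqrt{|X|}\le4e^{-r/60}$. The $\ell_2$ operator norm of $\mathcal L$ is at most $2k+1$, so $\|w_1\|_*=o(1)$. Finally, (16) and $\ell=\Theta(k)$ give

$$\|w_0\|_*\le2^{r+1-k/2}+k^42^{r+1+k/2}/\ell!=o(1).\qquad\square$$

*Proof of Lemma 7(2).* Fix the random seed of an algorithm making at most $Q\le e^{r/200}$ distinct queries. Fix two codes. Stop when the algorithm first names a point exposed by either code, and withhold that answer. Let $\mathbb P$ and $\mathbb P'$ be the laws of the stopped transcript under $g+h$ and $g'+h$.

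Given the earlier answers, the next answer is Gaussian with the same variance under both laws. This variance and the difference of the two means depend only on the points queried so far, including the current one. Let $X$ be the set of answered points on a path, and let $\Sigma_X$ be the covariance of $h$ on that fixed set. By the Cholesky decomposition of $\Sigma_X$, the conditional KL divergences along the path sum to

$$\tfrac12\,(g-g')_X^\top\Sigma_X^{-1}(g-g')_X=\tfrac12\min\{\|w\|_*^2:\ w=g-g'\text{ on }X\}.$$

Lemma 9 bounds this by $o(1)$ on every path. The chain rule and Pinsker's inequality show that $\mathbb P$ and $\mathbb P'$ are within $o(1)$ in total variation.

Under $g+h$, the chance that the unstopped algorithm queries a point exposed by $\mathcal C$ is therefore at most

$$\mathbb P\{\text{stop at a point exposed by }\mathcal C'\}+\mathbb P'\{\text{stop at a point exposed by }\mathcal C\}+o(1).$$

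Average over independent codes. The unstopped run under $g+h$ is independent of $\mathcal C'$, and the one under $g'+h$ is independent of $\mathcal C$. By Lemma 8, each displayed probability averages to at most $Qe^{-r/100}=o(1)$. Every $\beta_j$ vanishes at unexposed points, and $r=\Theta(k)$. This completes the proofs of Lemma 7 and Theorem 2. □

## 6 RELATED GUARANTEES UNDER MATROID CONSTRAINTS

**Strict and nearly strict ratios.** Calinescu et al. (2011) first attained $\rho$ for general matroids in polynomial time. The closest result to ours is the $\widetilde O(n^2k^7)$ algorithm of Filmus & Ward (2014). Ganz Rozenman et al. (2026) attain $\rho-\zeta$ with linearly many queries on partition matroids. Terao (2026) does so with nearly linearly many queries on all matroids. Both costs are polynomial in $1/\zeta$. Theorem 2 rules out any feasible-query bound $n^{2-\Omega(1)}\mathrm{poly}(k,\log(1/\zeta))$ at success probability $1/2$: take $k=\lceil(2/c)\log n\rceil$ and $\zeta=5^{-k}$.

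**Feasible and infeasible queries.** Infeasible queries are known to help when memory or communication is limited (Norouzi-Fard et al., 2018; Feldman et al., 2020). For matroids, Pedramfar & Aggarwal (2026) show that independent-set queries and arbitrary queries give the same optimal coefficient, up to any fixed loss. Corollary 3 separates the costs of these two models when no loss is allowed.

**Origins of the tools.** The linear bound $O\le f(S)+\langle\Delta_S,x^*\rangle$ is from Nemhauser et al. (1978), and its use with Poisson clocks is from Calinescu et al. (2007). Buchbinder et al. (2025) give a cutting-plane algorithm with ratio $\rho-\zeta$. Turning an inequality such as (3) into an algorithm through linear regret follows Zhang et al. (2022) and Pedramfar & Aggarwal (2024). Our additions are the large-context bound in Lemma 6 and its coupling to the rounding gain.

Hiding an optimum from queries that contain few of its items goes back to Nemhauser & Wolsey (1978). Multilinear polynomials annihilated by $D$ are the harmonic polynomials studied by Filmus & Mossel (2019). The low-point estimate in Lemma 8 is a soft-covering argument in the style of Wyner (1975). We combine these tools with Gaussian masking to push the hard ratio below $\rho$.

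**Discussion.** An amplitude-uniform PAC guarantee at a cost nearly linear in $n$ extends from cardinality budgets to all matroids. In general it requires evaluating sets that could never be returned. We have not determined the best surplus at that cost, and the exponent in $k^{10}$ is unlikely to be optimal. The constants in Theorem 2 make it an asymptotic statement. It concerns the quality of the returned set and gives no lower bound for attaining $\rho$ only in expectation.
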